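# Fork Decompositions from a Single Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork-decomposition heuristics rest on two results of Katz and Domshlak (2010). Cost-optimal planning is tractable if the causal graph is a fork with a binary-valued root, or an inverted fork whose sink has a domain of constant size. In both cases, precomputed "databases" give the optimal cost from any state quickly. We derive both results, with their time and space bounds, from one recurrence on the number of moves of the central variable. For forks, the recurrence splits into a sum over the leaves, and a round trip of the root acts on each leaf as one pass of the Bellman–Ford algorithm. For inverted forks, the recurrence can be evaluated as it stands, and the database reduces to the distance tables of the individual variables. The admissibility and polynomial-time computability of the heuristics follow in a few lines.

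## 1. Introduction

Cost-optimal planning by heuristic search needs lower bounds that are informative and cheap to evaluate. Abstraction heuristics obtain such bounds by solving simplified tasks optimally. In pattern databases (Edelkamp, 2001) the simplified tasks are easy because they have few states. Katz and Domshlak (2008, 2009, 2010) showed that they may instead be easy because of their structure. Their *fork decompositions* use tasks in which all dependencies leave one variable (forks) or all enter one variable (inverted forks). Both classes are NP-hard without further restrictions (Domshlak & Dinitz, 2001; Bäckström & Jonsson, 2013). The central result of Katz and Domshlak (2010) is that a binary root makes forks tractable and a sink with a constant-size domain makes inverted forks tractable (their Theorems 4 and 5). Moreover, much of the computation can be shared among states (their Theorems 7 and 8).

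The original proof develops four algorithms. For forks, it establishes three structural properties of optimal plans, builds layered graphs, merges paths in these graphs into candidate plans, and compares the candidates with an optimal plan. For inverted forks, it builds a plan around each cycle-free path of the sink. Each algorithm is then redesigned to separate its offline and online parts, in the second case by storing a "proxy state" for each path.

Later work has mostly widened the scope. Katz and Keyder (2012) treat semiforks and hourglasses under additional restrictions. Bäckström, Jonsson, and Ordyniak (2019) treat polytrees of bounded depth, but bound the domains of all variables, so their result does not contain the two above. Closest to our argument is decoupled search (Gnad & Hoffmann, 2015; Gnad, Hoffmann, & Domshlak, 2015), which exploits the independence of the leaves given a path of the center and maintains cheapest leaf paths along it. A related treatment by weighted automata is due to Fabre, Jezequel, Haslum, and Thiébaux (2010). Independence alone does not give tractability, since it also holds for the NP-hard forks. One must still bound the center's paths and, for the databases, remove the dependence on the evaluated state.

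We give a shorter proof of all four theorems. It starts from the optimal cost-to-go with exactly $k$ moves of the center, which satisfies an evident recurrence. Specifically,

1. For forks with a binary root, one induction turns the recurrence into the database. The bound on $k$ then comes from the fact that powers of a min-plus matrix with nonnegative entries and zero diagonal stabilize. The correctness argument needs no structural properties of optimal plans, no layered graphs, and no candidate plans.

2. For inverted forks with a constant-size sink domain, the recurrence is itself the online algorithm. Neither paths nor proxy states are stored, which removes one term from the original space bound.

The recurrence concerns all states at once, so tractability and the databases are proved together.

Several ingredients are inherited. The fork tables we arrive at are essentially those of Eqs. 18–19 of Katz and Domshlak (2010). Deleting the cycles of the sink and moving its parents only on demand are also their ideas, and the simulation in Section 4 condenses their admissibility proofs. Splitting a minimum over independent variables is the standard distributive law (Aji & McEliece, 2000), and the stabilization fact underlies the algorithm of Bellman (1958). Our contribution is the derivation, in particular the algebraic bound on the root's moves and the elimination of the separate database constructions. The only outside result we use is that all-pairs distances in a nonnegatively weighted digraph on $d$ nodes, with shortest paths, are computable in time $O(d^3)$ (Floyd, 1962).

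## 2. Preliminaries

A SAS$^+$ *planning task* is a tuple $\Pi=\langle V,A,I,G,cost\rangle$. Each variable $v\in V$ has a finite domain $\mathcal D(v)$, and a *state* assigns a value to every variable. We write $\mathcal V(p)$ for the variables of a partial assignment $p$, and $p[v]$ for its value on $v$. The initial state is $I$, and the goal $G$ is a partial assignment.

An action $a\in A$ is a pair $\langle\mathsf{pre}(a),\mathsf{eff}(a)\rangle$ of partial assignments with a nonempty effect, and it has $cost(a)\ge 0$. It is applicable in a state $s\supseteq\mathsf{pre}(a)$, and the resulting state $s[\![a]\!]$ is $s$ overwritten by $\mathsf{eff}(a)$. The set of actions with an effect on $v$ is $A_v$. An *$s$-plan* is an action sequence leading from $s$ to a state that contains $G$, and $h^*(s)$ is the least cost of an $s$-plan. A minimum over the empty set is $\infty$. Steps that leave the state unchanged can always be dropped, so we consider only sequences without them.

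The *causal graph* $CG(\Pi)$ has an arc $(u,v)$, for $u\ne v$, whenever some action in $A_v$ has a precondition or an effect on $u$. We call $\Pi$ a *fork* with root $r$ if all arcs leave $r$, and an *inverted fork* with sink $r$ if all arcs enter $r$. In either case $r$ is the *center*. An action with two effects would create a cycle, so each action of such a task affects exactly one variable. Furthermore,

- in a fork, an action in $A_v$ has preconditions only on $v$ and $r$, and
- in an inverted fork, an action in $A_v$ with $v\neq r$ has a precondition only on $v$, if any.

Let $n=|V|$ and $d=\max_v|\mathcal D(v)|$. Since actions are distinct pairs, $|A_v|=O(d^2)$ for every variable of a fork with a binary root, and for every $v\ne r$ in an inverted fork.

As in the original statements, costs occupy unit space and are added and compared in unit time. Space is counted in addition to the task itself. Every finite number we compute is a sum of polynomially many action costs, so for rational costs our algorithms are also polynomial in the bit model.

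## 3. Forks and Inverted Forks

Let $\Pi$ be a fork or an inverted fork with center $r$. For $v\ne r$ and $i\in\mathcal D(r)$, let $\delta_v^i(x,y)$ be the least cost of taking $v$ from $x$ to $y$ while $r$ stays at $i$. This is a distance in a digraph on $\mathcal D(v)$. For the center itself, let $\delta_r^i(x,y)$ be $0$ if $x=y$ and $\infty$ otherwise.

While $r$ stays fixed, the other variables do not interact. Hence the least cost of going from $s$ to a state containing a partial assignment $p$, without moving $r$, is

$$\delta(s,p)=\sum_{v\in\mathcal V(p)}\delta_v^{s[r]}(s[v],p[v]).$$

Let $h_k(s)$ be the least cost of an $s$-plan that moves $r$ exactly $k$ times, so that $h^*=\min_k h_k$. Cutting a plan at its first move of $r$ gives

$$h_0(s)=\delta(s,G),\qquad h_{k+1}(s)=\min_{t,\,a}\Big[\delta(s,t)+cost(a)+h_k(t[\![a]\!])\Big],\tag{1}$$

where $t$ ranges over all states, and $a$ over the actions that are applicable in $t$ and change $r$.

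Two things keep Eq. 1 from being an efficient algorithm: there are exponentially many states $t$, and $k$ is unbounded. Each of the two proofs below removes these obstacles in turn.

**Theorem 1 (Forks)** *Let $\Pi$ be a fork with root $r$ and $|\mathcal D(r)|=2$. In time $O(d^3n)$ one can build a database of size $O(d^2n)$ from which $h^*(s)$ is computable in time $O(dn)$ for any state $s$. Cost-optimal planning for such tasks takes polynomial time.*

**Proof:** Let $\mathcal D(r)=\{0,1\}$, and let $w_i$ be the least cost of an action taking $r$ from $i$ to $1-i$. For $v\in V$, let $g_v(x)=\infty$ if $G$ requires of $v$ a value other than $x$, and $g_v(x)=0$ otherwise. We view $\delta_v^i$ as a matrix and $g_v$ as a vector, and use the associative min-plus product $(PQ)(x,z)=\min_y[P(x,y)+Q(y,z)]$. Define numbers $c_k^i$ and, for $v\neq r$, vectors $f_{v,k}^i$ by

$$c_0^i=g_r(i),\quad c_{k+1}^i=w_i+c_k^{1-i},\qquad f_{v,0}^i=\delta_v^i\,g_v,\quad f_{v,k+1}^i=\delta_v^i\,f_{v,k}^{1-i}.$$

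*The minimum over $t$ splits.* We claim that, with $i=s[r]$,

$$h_k(s)=c_k^i+\sum_{v\ne r}f_{v,k}^i(s[v]).\tag{2}$$

For $k=0$ the right-hand side is $\delta(s,G)$. For the inductive step, only states with $t[r]=i$ contribute to Eq. 1. The applicability of $a$ depends only on $i$, and $a$ changes only $r$. Therefore

$$h_{k+1}(s)=w_i+c_k^{1-i}+\min_t\sum_{v\ne r}\Big[\delta_v^i(s[v],t[v])+f_{v,k}^{1-i}(t[v])\Big].$$

Each summand involves its own coordinate $t[v]$ and can be minimized separately. Its minimum is $f_{v,k+1}^i(s[v])$, which proves the claim.

*Only $k<2d$ matters.* Fix $v\neq r$ and $i$, and let $M=\delta_v^i\,\delta_v^{1-i}$. Then $f_{v,k+2}^i=Mf_{v,k}^i$. The matrix $M$ is nonnegative with zero diagonal, so $M^j(x,y)$ is the least weight of a walk from $x$ to $y$ with at most $j$ arcs in the digraph weighted by $M$. A lightest walk needs at most $d-1$ arcs, and so $M^{j+1}=M^j$ for $j\ge d-1$. Thus $f_{v,k+2}^i=f_{v,k}^i$ for $k\ge 2d-2$. Also, $c_{k+2}^i=w_0+w_1+c_k^i\ge c_k^i$. By Eq. 2, $h_{k+2}\ge h_k$ for all $k\ge 2d-2$, and therefore

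$$h^*(s)=\min_{k<2d}h_k(s).$$

The database holds the matrices $\delta_v^i$ and all $c_k^i$ and $f_{v,k}^i$ with $k<2d$. The matrices take time $O(d^3n)$. There are $O(dn)$ vectors, each of length at most $d$ and obtained in time $O(d^2)$. A query evaluates Eq. 2 for $2d$ values of $k$, in time $O(n)$ each. If $h^*(I)<\infty$, tracing the minimizers back through Eq. 1 yields an optimal plan. Otherwise the task is unsolvable. □

To illustrate, let the root change its value at cost 1, and let a single leaf have values $0,1,2$ and goal $2$. The leaf can move from $0$ to $1$ at cost 1 when $r=1$, from $1$ to $2$ at cost 1 when $r=0$, and from $0$ to $2$ at cost 10 at any time. With both variables at $0$, the leaf's entries for $k=0,1,2,3,\dots$ are $10,10,2,2,\dots$, while $c_k^0=k$. The minimum of Eq. 2 is $4$, attained at $k=2$.

**Theorem 2 (Inverted Forks)** *Fix a constant $b$. Let $\Pi$ be an inverted fork with sink $r$ and $|\mathcal D(r)|\le b$, and let $m=\max(1,|A_r|)$. In time $O(d^3n)$ one can build a database of size $O(d^2n)$ from which $h^*(s)$ is computable in time $O(nm^{b-1})$ and working space $O(n)$ for any state $s$. Cost-optimal planning for such tasks takes polynomial time.*

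**Proof:** Recall that the actions outside $A_r$ have no precondition on $r$.

*One state $t$ per action suffices.* Let $s_a$ be $s$ overwritten by $\mathsf{pre}(a)$. In an $s$-plan whose first move of $r$ is $a$, postpone until just after $a$ all earlier steps of variables outside $\mathcal V(\mathsf{pre}(a))$. Neither $a$ nor the other earlier steps depend on these steps, and these steps do not depend on $r$. The result is an $s$-plan with the same actions that applies $a$ in $s_a$. We may thus take $t=s_a$ in Eq. 1, obtaining

$$h_{k+1}(s)=\min_{\substack{a\in A_r\\ \mathsf{eff}(a)[r]\ne s[r]}}\Big[\delta(s,\mathsf{pre}(a))+cost(a)+h_k(s_a[\![a]\!])\Big].\tag{3}$$

*Only $k<b$ matters.* If $r$ returns to an earlier value during a plan, delete the moves of $r$ in between. Every remaining action finds its precondition satisfied as before, the final state is unchanged, and the cost does not grow. Hence $h^*=\min_{k<b}h_k$.

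The database holds just the distance matrices, one per variable, as they do not depend on the value of $r$. They give any $\delta(s,p)$ in time $O(n)$. A query evaluates $h_0(s),\dots,h_{b-1}(s)$ by depth-first recursion on Eq. 3. The depth is less than $b$ and the branching is at most $m$, so there are $O(m^{b-1})$ calls in all. Each accounts for $O(n)$ time, and the stack takes $O(n)$ space. As before, the minimizers yield an optimal plan whenever $h^*(I)<\infty$. □

These two theorems contain Theorems 4, 5, 7, and 8 of Katz and Domshlak (2010). For a set of $q$ evaluated states, the bounds compare as follows.

| | | Katz & Domshlak (2010) | Theorems 1 and 2 |
|---|---|---|---|
| Forks | time | $O(d^3n+m+qdn)$ | $O(d^3n+qdn)$ |
| | space | $O(d^2n)$ | $O(d^2n)$ |
| Inverted forks | time | $O(bnm^{b-1}+d^3n+qnm^{b-1})$ | $O(d^3n+qnm^{b-1})$ |
| | space | $O(nm^{b-1}+d^2n)$ | $O(d^2n)$ |

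For $q\ge1$ and constant $b$ the time bounds are equivalent. The one asymptotic gain is in the space for inverted forks. The price of the shorter argument is in constant factors: for instance, our fork tables cover $2d$ values of $k$ rather than $d+1$.

## 4. Back to Heuristics

We now return to an arbitrary task $\Pi$ and recall how Katz and Domshlak (2010) obtain heuristics from the two fragments. The following definition combines their causal-graph decomposition with their domain abstraction. The constant $b$ remains fixed.

**Definition 1** *A* **component** *of $\Pi$ consists of a variable $r$, a subgraph $H$ of $CG(\Pi)$ containing $r$, and a mapping $\phi$ on $\mathcal D(r)$. Either all arcs of $H$ leave $r$ and $\phi$ maps into $\{0,1\}$, or all arcs of $H$ enter $r$ and $\phi$ maps into a set of at most $b$ values. For a partial assignment $p$, let $\alpha(p)$ be its restriction to the variables of $H$, with $\phi$ applied to the value of $r$.*

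*The* **abstract task** *of the component is over the variables of $H$, with initial state $\alpha(I)$ and goal $\alpha(G)$. For each $a\in A$ and each variable $u$ of $H$ affected by $a$, it has a* **representative** *$\langle\alpha(p),\alpha(e)\rangle$ of $a$. Here $e$ assigns $\mathsf{eff}(a)[u]$ to $u$, and $p$ consists of*

- *the precondition of $a$ on $u$, if any, and*
- *for each predecessor $w$ of $u$ in $H$, the effect of $a$ on $w$ if there is one, and otherwise the precondition of $a$ on $w$, if any.*

*A* **fork decomposition** *is a family of components, together with nonnegative costs for the representatives, such that the representatives of each action $a$ in all the components together cost at most $cost(a)$.*

If several representatives coincide in an abstract task, we keep a cheapest one. The heuristics $h^{\mathcal F}$, $h^{\mathcal I}$, and $h^{\mathcal{FI}}$ of Katz and Domshlak correspond to families of forks, of inverted forks, and of both.

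**Theorem 3 (Fork-Decomposition Heuristics)** *Given a fork decomposition of $\Pi$ with polynomially many components, let $\alpha_j$ be the mapping of the $j$-th component and $h_j^*$ the optimal cost function of its abstract task. Then $h(s)=\sum_j h_j^*(\alpha_j(s))$ satisfies $h\le h^*$ and is computable in polynomial time.*

**Proof:** Let $a$ be applicable in $s$, and fix a component. Apply the representatives of $a$ to $\alpha(s)$ in a topological order of $H$. When the turn of $u$ comes, $u$ still has its old value, its predecessors affected by $a$ have their new values, and its other predecessors have their old values. Up to $\phi$, these are the values the representative requires, so it is applicable. The sequence ends in $\alpha(s[\![a]\!])$.

Since $\alpha$ maps goal states to goal states, every $s$-plan yields an $\alpha_j(s)$-plan in each component $j$. By the condition on costs, these plans together cost no more than the original one. Hence $h(s)\le h^*(s)$.

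The causal graph of each abstract task is a subgraph of its $H$, so Theorem 1 or Theorem 2 computes each summand in polynomial time. □

## 5. Summary

We derived the tractability of forks with a binary root and of inverted forks with a constant-size sink domain, together with their databases, from one recurrence on the number of moves of the center. In a fork, the minimization in the recurrence splits over the leaves, and the leaf tables stabilize after $d-1$ round trips of the root. In an inverted fork, each action of the sink determines the one intermediate state worth considering, and fewer than $b$ such actions are needed. The resulting bounds match the original ones in time and improve on them in space for inverted forks. We have not evaluated the practical effect of the smaller database, and the empirical and domain-specific accuracy results of Katz and Domshlak (2010) are separate matters that we did not revisit.
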